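# How far the small noise expansion of Roy's largest root can be pushed: a sharp threshold in the single-matrix case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnstone and Nadler, and Dharmawansa, Nadler and Shwartz, approximate the largest eigenvalue of a Wishart matrix under a rank-one alternative by three terms of a small noise expansion. We determine how weak a signal can be handled by keeping more terms. We treat the central and non-central single-matrix models, real or complex, with bounded signal-to-noise ratio (SNR) and with dimension $m$ proportional to the number of samples $n$. With $\gamma=(m-1)/n$, and $\beta=1$ or $2$ for real or complex data, there is a sharp threshold at
$$\mathrm{SNR}=\sqrt\gamma+(1+o(1))\Big(\frac{9\sqrt\gamma\,(1+\sqrt\gamma)^2\log n}{8\beta n}\Big)^{1/3}.$$
Below it, every truncation of non-random order has Kolmogorov error at least $1/2-o(1)$, and the series diverges with probability tending to one. Above it, the series converges with probability tending to one, and $n^{1/3}\log n$ terms give a vanishing error. The expansion thus reaches the classical phase transition $\sqrt\gamma$ to first order, but fails throughout its critical window. The expansion of the eigenvector overlap has the same convergence threshold.

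## 1. Introduction

Let $H$ be an $m\times m$ Wishart matrix with $n$ degrees of freedom, real ($\beta=1$) or complex ($\beta=2$), which contains a rank-one signal in one of the two ways listed in Table 1. Its largest eigenvalue $\ell_1$, Roy's largest root, is a standard detection statistic. It is also the gain of a beamformed multi-antenna channel.

| Case | Distribution ($\Vert\mathbf v\Vert=1$) | SNR | Application |
|---|---|---|---|
| 1 | $H\sim W_m(n,\sigma^2I+\lambda\mathbf v\mathbf v^\dagger)$ | $\lambda/\sigma^2$ | Detection of a Gaussian signal |
| 2 | $H\sim W_m(n,\sigma^2I,(\omega/\sigma^2)\mathbf v\mathbf v^\dagger)$ | $\omega/(n\sigma^2)$ | Constant modulus signal, Rician channel |

*Table 1: The two single-matrix settings.*

Exact formulas for largest roots go back to Khatri [4] and are still being developed, see for example [5]. Simpler descriptions are available when $m$ and $n$ grow in proportion. Put $\gamma=(m-1)/n$. Without a signal, $\ell_1$ has Tracy–Widom fluctuations [6, 7]. With a signal, a phase transition occurs in a window of width $n^{-1/3}$ around $\mathrm{SNR}=\sqrt\gamma$ [8, 9]. For a fixed SNR above it, the fluctuations are Gaussian [8, 10].

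A different route is to expand $\ell_1$ in powers of the noise level, following Nadler [3]. Johnstone and Nadler [2] in the real case, and Dharmawansa, Nadler and Shwartz [1] in the complex case, expressed the first three terms through independent $\chi^2$ variables. Their results hold for fixed $(m,n)$ as $\sigma\to0$. It is natural to ask how much weaker a signal, and how much larger a dimension, could be handled by computing further terms.

General perturbation theory gives only sufficient conditions. Kato's criterion [11], that the perturbation be smaller than half the spectral gap, applies here when the SNR stays above $\gamma+2\sqrt\gamma$. Wahl [12] gives weighted criteria of a similar kind. The work closest to our method concerns non-Hermitian rank-one deformations of Wigner matrices. Dubach and Erdős [13] isolate the outlier at distance $n^{-1/3+\varepsilon}$ from the critical coupling, and Fyodorov, Khoruzhenko and Poplavskyi [14] study the critical scale. We know of no earlier lower bound that covers truncations of all orders.

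In this paper we prove such a bound for both cases of Table 1, with $m$ proportional to $n$, and we show that its range is sharp, including the constant in the second-order term. These results are Propositions 1 and 2 of Section 2. Section 3 treats the eigenvector, and Section 4 gives consequences for power and outage calculations. The proofs are in the appendices. The double-matrix cases of [1, 2] are not considered.

Three known tools enter the proofs. The first is the description of a rank-one perturbation by the inverse of a Cauchy transform, as in [15]. The second is the loop equation method of Bourgade, Mody and Pain [16]. The third is a rotation argument for anti-concentration, which we adapt from Kane's work on Gaussian polynomials [17]. The main new step is a lower bound on the gradient of the truncated series that is uniform in its order (Lemma 3).

## 2. On Truncations of the Small Noise Expansion

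As in [1, 2], take $\mathbf v=\mathbf e_1$ and write $H=XX^\dagger$. The first row of $X$ is $\mathbf u^\dagger$. The other rows form $\sigma\Xi$, where $\Xi$ is an $(m-1)\times n$ standard Gaussian matrix independent of $\mathbf u$. Let $H(t)$ be obtained by replacing $\sigma\Xi$ with $t\sigma\Xi$, so that $H(1)=H$. Near $t=0$ its largest eigenvalue is an even analytic function. We write
$$\ell_1(H(t))=\sum_{j\ge0}\lambda_jt^{2j},\qquad \ell^{(k)}=\lambda_0+\dots+\lambda_k. \tag{2.1}$$
The approximation in Propositions 1 and 2 of [1], and of [2], is $\ell^{(2)}$.

**Standing assumptions.** Throughout, $n\to\infty$, the ratio $\gamma=(m-1)/n$ converges to a limit in $(0,\infty)$, and the SNR may depend on $n$ but is bounded. We write "w.h.p." for "with probability tending to one". The Kolmogorov and total variation distances between laws are $d_K$ and $d_{TV}$. Set
$$\tau_n=\Big(\frac{9\sqrt\gamma\,(1+\sqrt\gamma)^2}{8\beta}\cdot\frac{\log n}{n}\Big)^{1/3}.$$

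We begin with the lower bound. It says that every truncation fluctuates more than $\ell_1$ does, by a power of $n$.

**Proposition 1.** *In case 1 or 2, fix $\varepsilon>0$ and suppose that $0\le\mathrm{SNR}\le\sqrt\gamma+(1-\varepsilon)\tau_n$. Then there is $\alpha>0$ such that*
$$\sup_{k\ge0}\ \sup_{x\in\mathbb R}\ \Pr\Big[\Big|\frac{\ell^{(k)}}{n\sigma^2}-x\Big|\le n^{-2/3+\alpha}\Big]\to0, \tag{2.2}$$
*whereas w.h.p.*
$$\Big|\frac{\ell_1}{n\sigma^2}-(1+\sqrt\gamma)^2\Big|<n^{-2/3}\log n. \tag{2.3}$$
*Consequently*
$$\liminf_{n\to\infty}\ \inf_{k\ge0}d_K(\ell^{(k)},\ell_1)\ge\tfrac12,\qquad \inf_{k\ge0}d_{TV}(\ell^{(k)},\ell_1)\to1,$$
*and the series $\sum_j\lambda_j$ diverges w.h.p.*

The next proposition shows that the constant in $\tau_n$ is exact.

**Proposition 2.** *In case 1 or 2, fix $\varepsilon>0$ and suppose that $\mathrm{SNR}\ge\sqrt\gamma+(1+\varepsilon)\tau_n$. Then there are $c,C>0$ such that w.h.p.*
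$$\frac{|\ell^{(k)}-\ell_1|}{n\sigma^2}\le\frac C{\tau_n}e^{-ck\tau_n}\qquad\text{for all }k\ge1. \tag{2.4}$$
*Moreover, $d_K(\ell^{(k)},\ell_1)\to0$ uniformly over $k\ge n^{1/3}\log n$.*

*Remark 1.* Since $n^{1/3}\tau_n\to\infty$, Proposition 1 covers the whole critical window of [8, 9] and a range above it. The order $k$ may depend on all parameters of the model, but not on the sample. The proposition concerns truncations of (2.1), and does not exclude approximations of other types.

*Remark 2.* Near the threshold, the number of terms in Proposition 2 is optimal up to logarithms. If $\mathrm{SNR}\le\sqrt\gamma+C\tau_n$ for some fixed $C$, then every sequence $k=O(1/\tau_n)$ still has Kolmogorov error at least $1/2-o(1)$. Indeed, such sequences fall under cases (I) and (II) in the proof of Lemma 3, which need only this weaker assumption.

*Remark 3.* Informally, the logarithm arises as follows. Near the edge of the noise spectrum there are about $n^{1/6}$ nearly independent stretches. Each can create a branch point of $\ell_1(H(t))$ at a complex value of $t$ close to $1$. The most extreme stretch decides whether the series converges.

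## 3. On the Expansion of the Eigenvector Overlap

Let $\hat{\mathbf v}(t)$ be a unit leading eigenvector of $H(t)$, and let $R(t)=|\hat{\mathbf v}(t)^\dagger\mathbf v|^2$. Propositions 6 and 7 of [1] approximate $R(1)$ by keeping three terms of the Taylor series of $1/R(t)$. That series has the same convergence threshold.

**Proposition 3.** *In case 1 or 2, the Taylor series of $1/R(t)$ and of $\ell_1(H(t))$ at $t=0$ almost surely have the same radius of convergence. At $t=1$, the former diverges w.h.p. under the assumption of Proposition 1, and converges to $1/R(1)$ w.h.p. under that of Proposition 2.*

## 4. Applications

### 4.1 Power of Roy's test

Suppose that the SNR is as in Proposition 1. Let the detection threshold run through the range in (2.3), which by [6, 7] eventually contains the critical value of every fixed level. Over this range the true power falls from $1-o(1)$ to $o(1)$. By (2.2), the power predicted from $\ell^{(k)}$ changes by only $o(1)$, whatever $k$ is. If instead the SNR is as in Proposition 2 and $k\ge n^{1/3}\log n$, the predicted power is correct up to $o(1)$ at all thresholds.

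### 4.2 Outage of a rank-one Rician channel

The channel in [1, Section 4.3] is an instance of case 2. In the notation used there, $n=n_T$, $m=n_R$, and our SNR equals $Kn_R/\sigma_H^2$. For large proportional arrays with this quantity bounded, Propositions 1 and 2 decide whether some truncation gives the outage probability uniformly in the outage threshold. The dividing value is $Kn_R/\sigma_H^2=\sqrt\gamma+(1+o(1))\tau_n$.

## A. Proofs

Below, $c$ and $C$ are positive constants that do not depend on $n$, and $\asymp$ means equality up to such constants. Put
$$r=1+\mathrm{SNR},\qquad r_c=1+\sqrt\gamma,\qquad \delta=\frac{\tau_n}{3r_c},\quad\text{so that}\quad\delta^3=\frac{\sqrt\gamma\,\log n}{24\beta r_c\,n}. \tag{A.1}$$

**Reduction to case 1.** Let $W=\Xi^\dagger\Xi/n$. The nonzero eigenvalues of $H(t)$ are those of $\mathbf u\mathbf u^\dagger+t^2n\sigma^2W$. Hence $\ell_1/\sigma^2$ and the $\lambda_j/\sigma^2$ are functions of $\|\mathbf u\|^2/\sigma^2$ and of the spectral measure of $W$ at $\mathbf u/\|\mathbf u\|$. The same holds for $R$, by (A.5) below. These two objects are independent, and the second has the same law in both cases.

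In case 2, $\|\mathbf u\|^2/\sigma^2$ has mean $nr$ and variance $O(n)$. Its density is at most $C/\sqrt n$, since it has an independent $\chi^2_{\beta n-1}/\beta$ summand. In case 1 its law is $r\chi^2_{\beta n}/\beta$, whose density is at least $c_M/\sqrt n$ within distance $M\sqrt n$ of $nr$, for each fixed $M$.

So any sequence of events involving these quantities whose probability tends to zero in case 1 has the same property in case 2. It therefore suffices to establish such statements in case 1.

**The series.** In case 1, $\mathbf u=\sigma\sqrt r\,\mathbf g$ with $\mathbf g$ standard Gaussian. Let $x_1,\dots,x_n$ be the eigenvalues of $W$. Let $\xi_i$ be the squared moduli of the coordinates of $\mathbf g$ in an eigenbasis of $W$. They are i.i.d. $\chi^2_\beta/\beta$ and independent of $W$. Define
$$\mu=\frac1n\sum_i\xi_i\delta_{x_i},\qquad G(z)=\int\frac{d\mu(x)}{z-x},\qquad F=\frac1G,\qquad s(z)=\frac1n\sum_i\frac1{z-x_i}.$$
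The rational function $F$ is analytic off $[x_{\min},x_{\max}]$, and $F'>0$ on the real line away from its poles.

For $a>0$, the largest eigenvalue $L(a)$ of $W+a\mathbf g\mathbf g^\dagger/n$ is the solution of $F(z)=a$ in $(x_{\max},\infty)$. It is real analytic in $a$, and near infinity it has an expansion $\sum_{j\ge0}c_ja^{1-j}$. Since $\ell_1(H(t))=n\sigma^2t^2L(r/t^2)$,
$$\frac{\ell_1}{n\sigma^2}=L(r),\qquad S_k:=\frac{\ell^{(k)}}{n\sigma^2}=\sum_{j=0}^kc_jr^{1-j}.$$
By Lagrange inversion, for any contour around $[x_{\min},x_{\max}]$,
$$c_0=\oint\frac{G\,dz}{2\pi i},\qquad c_1=\frac1{c_0}\oint\frac{zG\,dz}{2\pi i},\qquad c_j=-\frac1{j-1}\oint\frac{F^{j-1}dz}{2\pi i}\quad(j\ge2). \tag{A.2}$$
Differentiating these formulas gives
$$\frac{\partial S_k}{\partial\xi_i}=\frac rnQ(x_i),\qquad Q(x)=\frac1{2\pi i}\oint\frac{\Psi(z)\,dz}{z-x},\qquad\Psi=\sum_{j=0}^k\Big(\frac Fr\Big)^j. \tag{A.3}$$
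Thus $Q$ is the polynomial part of $\Psi$ at infinity. It is real, of degree $k$, with leading coefficient $(rc_0)^{-k}$.

**Three lemmas.** We use the change of variable
$$z(w)=w+\frac{\gamma w}{w-1}.$$
It maps $\{|w-1|>\sqrt\gamma\}$ conformally onto the complement of $[(1-\sqrt\gamma)^2,r_c^2]$. The Cauchy transform of the Marchenko–Pastur law at $z(w)$ is $1/w$. For $d>0$ let
$$\Gamma_d=\{|w|=r_ce^d\},\qquad\Omega_d=\{|w|\ge r_ce^d\}.$$
Arguments are taken in $[-\pi,\pi]$. The following lemmas are proved in Appendix B.

**Lemma 1.** *There are $c>0$ and a sequence $\varepsilon_n\to0$ such that w.h.p. $|x_{\max}-r_c^2|\le\varepsilon_n\delta^2$,*
$$\operatorname{dist}\big(z(w),[x_{\min},x_{\max}]\big)\ge c\,\delta(\delta+|\arg w|)\quad\text{on }\Omega_{\delta/20},$$
*and $|s(z(w))-1/w|\le\varepsilon_n\delta$ on $\Omega_{\delta/10}$.*

We may therefore condition on an arbitrary sequence of spectra with these properties. In Lemmas 2 and 3, and in the proof of (2.2), only the $\xi_i$ are random.

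Define $f_\theta$ and $f_*$ by
$$F\big(z(r_ce^{\delta u+i\theta})\big)=r_ce^{i\theta+\delta f_\theta(u)},\qquad f_*(u)=u+\frac4{u+1},$$
where the branch of $f_\theta$ is the one with $f_\theta(u)-u=O(1)$, as provided by (a) below. Note that
$$f_*(1)=3,\quad f_*'(1)=0,\quad f_*''(u)=\frac8{(u+1)^3},\quad\operatorname{Re}f_*(1+it)=1+\frac8{4+t^2}. \tag{A.4}$$
Let $U_M=\{|\operatorname{Re}u-1|\le\frac12,\ |\operatorname{Im}u|\le M\}$. The next lemma finds the height, shape and number of the highest peaks of $|F|$ on $z(\Gamma_\delta)$.

**Lemma 2.** *There is a constant $C$ such that, for all fixed $\varepsilon\in(0,\frac14)$ and $M\ge2$, the following hold w.h.p.*

* *(a) $|wG(z(w))-1|\le C\delta$ for all $w\in\Omega_{\delta/5}$ with $|w|\le3r_c$.*
* *(b) $\operatorname{Re}f_\theta(1)\le3+\varepsilon$ for all $\theta$.*
* *(c) If $\theta\in[0,\pi]$ and $\operatorname{Re}f_\theta(1)\ge3-\varepsilon$, then $\delta^{2/3}\le\theta\le C\sqrt\delta$, and $|f_\theta-f_*|\le C\sqrt\varepsilon$ on $U_M$.*
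* *(d) There are at least $n^{\varepsilon/20}$ angles as in (c) that are pairwise at least $\delta\log n$ apart.*

**Lemma 3.** *Fix $\varepsilon>0$ and suppose that $1\le r\le r_ce^{(3-\varepsilon)\delta}$. Put $\Delta=\max(0,\log(r_c/r))$ and $\Lambda=k(\delta+\Delta)$. There is $\alpha>0$ such that, for every sequence $k=k_n\ge0$, w.h.p.*
$$\|Q\|^2:=\int Q^2d\mu\ \ge\ n^{-1/3+4\alpha}e^{2\alpha\Lambda}.$$

**Proof of Proposition 1.** The assumption of Lemma 3 holds. Fix any sequences $k=k_n$ and $x=x_n$. Write $\xi_i=|g_i|^2/\beta$, where $g=(g_i)$ is a standard Gaussian vector in $(\mathbb R^\beta)^n$, and view $S_k$ as a function of $g$. By (A.3) and Lemma 3, w.h.p.
$$|\nabla S_k|=\frac{2r\|Q\|}{\sqrt{\beta n}}\ \ge\ b:=n^{-2/3+2\alpha}e^{\alpha\Lambda}.$$

Let $g'$ be an independent copy of $g$. Put $g(t)=g\cos t+g'\sin t$ and $\psi(t)=S_k(g(t))$, and let
$$\mathcal T=\{t\in[0,1]:\ |\psi(t)-x|\le n^{-2/3+\alpha},\ |\psi'(t)|\ge b\}.$$
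For each $t$, the vectors $g(t)$ and $\dot g(t)$ are independent and standard Gaussian. So, given $g(t)$, the derivative $\psi'(t)$ is a centered normal variable with standard deviation $|\nabla S_k(g(t))|$. Hence
$$\mathbb E|\mathcal T|\ge\Pr[|N(0,1)|\ge1]\cdot\Pr\big[|S_k-x|\le n^{-2/3+\alpha},\ |\nabla S_k|\ge b\big].$$
To prove (2.2) it remains to show that $|\mathcal T|\to0$ in probability.

Let $G_t$ be the Cauchy transform built from $g(t)$. As a function of $t$ it lies in the span of $1$, $\cos2t$ and $\sin2t$. It is therefore a combination of $G_0$, $G_{\pi/4}$ and $G_{\pi/2}$, with fixed entire coefficients that sum to one. W.h.p. Lemma 2(a) holds for these three functions, and then
$$|wG_t(z(w))-1|\le C\delta\qquad\text{for }w\in\Gamma_\delta\text{ and complex }|t|\le4.$$
Using the contour $z(\Gamma_\delta)$ in (A.2), we see that $\psi$ extends analytically to $|t|\le4$, with $|\psi|\le C(k+1)e^{C\Lambda}$. Thus $|\psi'|\le Cne^{C\Lambda}$ on $|t|\le3$.

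Suppose that $\mathcal T$ contains a point $t_0$. Jensen's formula on the disc $|t-t_0|\le2$ shows that $\psi'$ has at most $C(\log n+\Lambda)$ zeros in $[0,1]$. Each interval on which $\psi$ is monotone contributes at most $2n^{-2/3+\alpha}/b$ to $|\mathcal T|$. So
$$|\mathcal T|\le C(\log n+\Lambda)\,n^{-\alpha}e^{-\alpha\Lambda}\to0.$$
This proves (2.2).

By Lemma 2(a), $F(z(r_ce^{C'\delta}))>r$ for a large constant $C'$. Hence
$$x_{\max}\le L(r)\le z(r_ce^{C'\delta})=r_c^2+O(\delta^2),$$
which together with Lemma 1 gives (2.3).

The open interval $I$ defined by (2.3) has probability $1-o(1)$ under the law of $L(r)$, and $o(1)$ under that of $S_k$, uniformly in $k$. This gives the total variation bound. Comparing the distribution functions at the two ends of $I$ gives the Kolmogorov bound.

Finally, if $\sum c_jr^{1-j}$ converges, its sum is $L(r)$, by analytic continuation and Abel's theorem. By Fatou's lemma, the probability of convergence is at most $\Pr[L(r)\notin I]+\sup_k\Pr[S_k\in I]$, which tends to zero. ∎

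**Proof of Proposition 2.** We may assume $\varepsilon<\frac14$. For large $n$ we have $r\ge r_ce^{(3+2\varepsilon)\delta}$. By Lemma 2(b), $|F/r|\le e^{-\varepsilon\delta}$ on $z(\Gamma_\delta)$. So (A.2) gives
$$|c_jr^{1-j}|\le Ce^{-(j-1)\varepsilon\delta}\qquad(j\ge2).$$
The series converges, its sum is $L(r)$ as above, and (2.4) follows.

For $k\ge n^{1/3}\log n$, the right side of (2.4) is eventually below $n^{-10}$. In case 1, $\ell_1$ is homogeneous of degree two in a standard Gaussian vector of dimension $\beta mn$. It is thus a $\chi^2_{\beta mn}$ variable times an independent factor, and $\log\ell_1$ has density $O(n)$. Also $L(r)\ge x_{\max}\ge1$ w.h.p. Therefore $\sup_x\Pr[|L(r)-x|\le n^{-10}]\to0$. This statement and (2.4) pass to case 2, and together they give $d_K\to0$. ∎

**Proof of Proposition 3.** If the first row of $X$ is multiplied by $e^{h/2}$, the derivative of $\log\ell_1$ at $h=0$ is $|\hat{\mathbf v}^\dagger\mathbf e_1|^2$. Hence
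$$\frac1{R(t)}=\frac{L(a)}{aL'(a)},\qquad a=\frac r{t^2}. \tag{A.5}$$
Let $\rho$ be the smallest number such that $\sum c_ja^{1-j}$ converges for $|a|>\rho$. On that domain $F(L(a))=a$. So $L'\ne0$ there, and (A.5) is analytic.

If $\rho>0$, then $L$ has a singular point $a_0$ with $|a_0|=\rho$. Since $L(a)$ is an eigenvalue of $W+a\mathbf g\mathbf g^\dagger/n$, it has a finite limit $z_0$ at $a_0$, and $F-a_0$ vanishes at $z_0$ to some order $l\ge2$. As $F'$ has no real zeros, $z_0\ne0$. Thus (A.5) is asymptotic to a nonzero multiple of $(a-a_0)^{1-1/l}$, and is singular at $a_0$. The two radii are therefore equal.

In case 1, $\rho$ does not depend on $r$. Propositions 1 and 2, applied at $\mathrm{SNR}=\sqrt\gamma+(1\mp\varepsilon/2)\tau_n$, give $|\rho-r_c-\tau_n|\le\varepsilon\tau_n/2$ w.h.p. So $r<\rho$ w.h.p. under the first assumption, and $r>\rho$ w.h.p. under the second. ∎

## B. Proofs of the Auxiliary Lemmas

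We first record some properties of $z(w)$. We have
$$z(w)-z(w')=(w-w')D(w,w'),\qquad D(w,w')=1-\frac\gamma{(w-1)(w'-1)}.$$
Let $w=r_ce^{d+i\vartheta}$ and $w'=r_ce^{d'+i\vartheta'}$, with $0<d,d'\le1$. Then $|w-1|^2-\gamma\asymp d+\vartheta^2$. Apply the identity
$$|a\bar a'-1|^2=|a-a'|^2+(|a|^2-1)(|a'|^2-1)$$
to $a=(w-1)/\sqrt\gamma$ and $a'=(w'-1)/\sqrt\gamma$. This gives
$$|D(w,\bar w')|\asymp|w-w'|+\sqrt{(d+\vartheta^2)(d'+\vartheta'^2)}. \tag{B.1}$$
In particular,
$$|z'(w)|\asymp d+|\vartheta|,\qquad|\operatorname{Im}z(w)|\asymp|\sin\vartheta|\,(d+\vartheta^2). \tag{B.2}$$
If $d\to0$, $\theta^2=O(d)$ and $u,u'\in U_M$, a Taylor expansion gives
$$D\big(r_ce^{du+i\theta},r_ce^{d\bar u'-i\theta}\big)=(1+o(1))\frac{r_cd}{\sqrt\gamma}(u+\bar u'+q),\qquad q=\frac{\theta^2}{\sqrt\gamma\,d}. \tag{B.3}$$

### Proof of Lemma 1

We use two known facts. The sequence $n^{2/3}(x_{\max}-r_c^2)$ is tight [6, 7]. If $\lim\gamma>1$, then $x_{\min}-(1-\sqrt\gamma)^2\to0$ in probability [18, Theorem 5.11]. The first claim follows, since $n^{2/3}\delta^2\to\infty$.

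For the distance bound, let $\vartheta=\arg w$.

* If $|\vartheta|$ is at most a small multiple of $\delta$, then $z(w)-r_c^2=(w-r_c)^2/(w-1)$ has real part at least $c\delta^2$.
* If $|\vartheta|$ is within a small constant of $\pi$, then $\operatorname{Re}z(w)\le x_{\min}-c$. Indeed $z$ is increasing on $(-\infty,1-\sqrt\gamma)$, so $z(-r_c)<(1-\sqrt\gamma)^2$, and $z(-r_c)<0$ when $\gamma<4$.
* Otherwise, use the bound on $\operatorname{Im}z$ in (B.2).

For the last claim we follow the method of [16]. Put
$$P=zs^2+(\gamma-1-z)s+1,\qquad Y=2zs+\gamma-1-z.$$
If $s$ is replaced by $1/w$ at $z=z(w)$, then $P$ becomes $0$ and $Y$ becomes $y=-(w-1)z'(w)$. Hence
$$Y^2=y^2+4zP,\qquad 2P=(s-1/w)(Y+y). \tag{B.4}$$

The nonzero $x_i$ have joint density proportional to
$$\prod_{i<j}|x_i-x_j|^\beta\prod_ix_i^{\beta(|n-m+1|+1)/2-1}e^{-\beta nx_i/2}.$$
For non-real $z$, integration by parts against the vector field $\big(\bar P\,x_i/(z-x_i)\big)_i$ gives
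$$\frac{\beta n^2}2\mathbb E|P|^2+\Big(1-\frac\beta2\Big)\mathbb E\Big[\bar P\sum_i\frac{x_i}{(z-x_i)^2}\Big]+\frac1n\mathbb E\Big[\bar Y\sum_i\frac{x_i}{(z-x_i)(\bar z-x_i)^2}\Big]=0.$$

Let $w\in\Gamma_{\delta/20}$ and $\eta=|\operatorname{Im}z|$. Then
$$\sum_i\frac{x_i}{|z-x_i|^2}=\frac{n|\operatorname{Im}(zs)|}\eta\le\frac{n(|Y|+\eta)}\eta.$$
By Cauchy–Schwarz, (B.4) and $\eta\le C|y|$,
$$\mathbb E|P|^2\le\frac{C\,\mathbb E(|Y|+\eta)^2}{(n\eta)^2}\le\frac{C(\mathbb E|P|+|y|^2)}{(n\eta)^2}.$$
So $\|P\|_2\le C|y|/(n\eta)+C/(n\eta)^2$. Let $V=P/(\delta y)$ and $J=\delta/|\sin\vartheta|$. By (A.1) and (B.2),
$$\|V\|_2\le C(J+J^2)/\log n.$$

When the distance bound holds, $|V|^{1/3}$ is subharmonic on $\Omega_{\delta/20}\cup\{\infty\}$. The Poisson kernel of this domain at points of $\Omega_{\delta/10}$ is at most $C/\delta$. So for any fixed $t>0$,
$$\sup_{\Omega_{\delta/10}}|V|^{1/3}\le t^{1/3}+\frac C\delta\int_{\Gamma_{\delta/20}}|V|^{1/3}\,\mathbf 1_{|V|>t}\,d\vartheta.$$
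Where $J\ge1$, the integrand has mean at most $CJ^{2/3}(\log n)^{-1/3}$. Where $J<1$, it has mean at most $Ct^{-5/3}J^2(\log n)^{-2}$. The integrals of $J^{2/3}$ and $J^2$ over these respective sets are $O(\delta)$. Hence $\sup_{\Omega_{\delta/10}}|V|\to0$ in probability.

On $\Omega_{\delta/10}$ we have $|z/y|\le C/\delta$, so (B.4) gives $(Y/y)^2=1+o(1)$. The domain is connected and $Y/y\to1$ at infinity, so $Y/y=1+o(1)$. By (B.4) again, $s-1/w=(1+o(1))\delta V$. ∎

### Proof of Lemma 2

Consider the centered random analytic function
$$\zeta(w)=-\frac w{n\delta}\sum_i\frac{\xi_i-1}{z(w)-x_i}.$$
By Lemma 1, for bounded $w\in\Omega_{\delta/10}$,
$$wG(z(w))=1-\delta\zeta(w)+o(\delta). \tag{B.5}$$

*Covariances and tails.* By Lemma 1 and Cauchy's estimate, $s(z(w))-1/w$ has Lipschitz constant $o(1)$ on $\Omega_{\delta/5}$. So, uniformly for bounded $w,w'\in\Omega_{\delta/5}$,
$$\mathbb E\,\zeta(w)\zeta(w')=\frac{2ww'}{\beta n\delta^2}\cdot\frac{s(z(w'))-s(z(w))}{z(w)-z(w')}=\frac{48r_c\delta}{\sqrt\gamma\,\log n}\cdot\frac{1+o(1)}{D(w,w')}. \tag{B.6}$$
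For $w=r_ce^{d+i\vartheta}$ with $\delta/5\le d\le1$, it follows that
$$\mathbb E|\zeta(w)|^2\le\frac{C\delta}{(d+\vartheta^2)\log n}. \tag{B.7}$$
By Lemma 1, each coefficient of $\zeta(w)$ is at most $C\delta/((\delta+|\vartheta|)\log n)$. Bernstein's inequality gives
$$\Pr[|\zeta(w)|>t]\le4n^{-c\min(t,t^2)}. \tag{B.8}$$

We also need a sharp form. Let $Z$ be a real linear form in the $\xi_i-1$, with coefficients uniformly $o(1/\log n)$ and variance $(v+o(1))/\log n$, where $v>0$. For each fixed $t$ we then have $\log\mathbb Ee^{tZ\log n}=(vt^2/2+o(1))\log n$. The Gärtner–Ellis theorem [19, Theorem 2.3.6] gives
$$\Pr[Z>t]=n^{-t^2/(2v)+o(1)}\qquad(t>0). \tag{B.9}$$
The upper bound remains true if the variance is smaller. The condition on the coefficients holds for $\zeta(w)$ when $|\vartheta|\ge\delta\log n$.

*Part (a).* Apply (B.8), with a large constant $t$, on an $n^{-10}$-net of $\Gamma_{\delta/5}$. W.h.p. all $\xi_i\le n$, and then $|\zeta'|\le n^3$ on this circle. By the maximum principle, $|\zeta|\le C$ on $\Omega_{\delta/5}$, which proves (a).

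It follows that $\zeta$ has Lipschitz constant $C/\delta$ on $\Omega_{2\delta/5}$. It also follows that
$$f_\theta(u)=u+\zeta_\theta(u)+o(1),\qquad\zeta_\theta(u):=\zeta(r_ce^{\delta u+i\theta}).$$
Up to errors $o(1)$, we may thus restrict $\theta$ to a net of mesh $\delta/\log n$ and $u$ to a net of mesh $1/\log n$. By symmetry we take $\theta\ge0$.

*Parts (b) and (c).* For $\delta\log n\le\theta=O(\sqrt\delta)$ and $u,u'\in U_M$, equations (B.1), (B.3) and (B.6) give
$$\mathbb E\,\zeta_\theta(u)\overline{\zeta_\theta(u')}=\frac{48+o(1)}{(u+\bar u'+q)\log n},\qquad\mathbb E\,\zeta_\theta(u)\zeta_\theta(u')=\frac{o(1)}{\log n}. \tag{B.10}$$
Thus $A=\operatorname{Re}\zeta_\theta(1)$ has $v=24/(2+q)\le12$. A union bound shows that w.h.p. $A\le1.7$ at all net points in each of the following ranges.

* For $\theta\le\delta\log n$ there are $O(\log^2n)$ points, and (B.8) applies.
* For $\delta\log n\le\theta\le\delta^{2/3}$ there are $n^{1/9+o(1)}$ points, and $1.7^2/24>1/9$.
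* For $\theta\ge C_0\sqrt\delta$ there are $n^{1/3+o(1)}$ points, and $v\le C/C_0^2$ by (B.7). Take $C_0$ large.

The remaining range, $\delta^{2/3}\le\theta\le C_0\sqrt\delta$, has $n^{1/6+o(1)}$ net points. By (B.9), forms indexed by these points are w.h.p. all at most $\sqrt{v/3}+o(1)$. In particular
$$A\le\sqrt{8/(2+q)}+o(1)\le2+o(1), \tag{B.11}$$
which proves (b).

For $u\in U_M$ and $l=0,1,2,3$, let
$$Z=\operatorname{Re}\Big[i^l\Big(\zeta_\theta(u)-\frac{2+q}{u+1+q}A\Big)\Big].$$
By (B.10), $\operatorname{Cov}(Z,A)=o(1/\log n)$ and $\operatorname{Var}Z\le(24+o(1))/\log n$. So $A+\sqrt\varepsilon Z$ has $v\le12+24\varepsilon$. W.h.p., for all $\theta$ in the remaining range and all $u$ and $l$,
$$A+\sqrt\varepsilon\,Z\le2\sqrt{1+2\varepsilon}+o(1)\le2+2\varepsilon+o(1).$$
If $A\ge2-\varepsilon-o(1)$, this gives $Z\le3\sqrt\varepsilon+o(1)$, and (B.11) gives $q=O(\varepsilon)$. Hence $\zeta_\theta(u)=4/(u+1)+O(\sqrt\varepsilon)$, with a constant independent of $M$. This proves (c).

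*Part (d).* Take angles $\theta_j$ spaced by $\delta\log n$ in $[\sqrt\delta/\log n,\,2\sqrt\delta/\log n]$. There are $n^{1/6+o(1)}$ of them, and each has $q=o(1)$. Let $z_j=z(r_ce^{\delta+i\theta_j})$. Assign each index $i$ to one $j$ for which $|z_j-x_i|$ is smallest. Split $\operatorname{Re}\zeta_{\theta_j}(1)=A_j'+A_j''$, where $A_j'$ collects the indices assigned to $j$.

If $i$ is not assigned to $j$, then by (B.1)
$$|z_j-x_i|\ge\tfrac12\min_{j'\ne j}|z_j-z_{j'}|\ge c\,\theta_j\delta\log n.$$
Let $w_j^+=r_ce^{\delta\log n+i\theta_j}$. By (B.2), $|z(w_j^+)-z_j|\le C\theta_j\delta\log n$. So $|z(w_j^+)-x_i|\le C|z_j-x_i|$ for these $i$, and by (B.7)
$$\operatorname{Var}A_j''\le C\,\mathbb E|\zeta(w_j^+)|^2\le C/\log^2n.$$
By (B.9) with arbitrarily small $v$, $\max_j|A_j''|\to0$ in probability.

The $A_j'$ are independent and have $v=12$. Each exceeds $2-\varepsilon/2$ with probability $n^{-(2-\varepsilon/2)^2/24+o(1)}$. The expected number that do so is at least $n^{\varepsilon/13}$ for large $n$. Chebyshev's inequality gives (d). ∎

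### Proof of Lemma 3

We may decrease $\varepsilon$ freely. By passing to subsequences, it suffices to treat three cases, with an exponent $\alpha$ that does not depend on the sequence:

* (I) $k$ is constant;
* (II) $k\to\infty$ and $k\delta$ is bounded;
* (III) $k\delta\to\infty$.

We work on the event of Lemma 2(a).

**Case (I).** Integration over $z(\Gamma_1)$ shows that the moments of $\mu$ converge to those of a Marchenko–Pastur law. That law has infinite support, and the leading coefficient of $Q$ is bounded away from zero. So $\|Q\|\ge c$. Since $\Lambda$ is bounded, any $\alpha<1/12$ will do.

In the other two cases we test $Q$ against many nearly orthogonal functions.

**Test functions.** Let $d=\delta+1/k$ in case (II) and $d=\delta$ in case (III). Then $d\to0$ and $kd\ge1$. Put $K=(k+1)d$. For $d^{2/3}\le\theta\le C\sqrt d$, let $w_\theta=r_ce^{d+i\theta}$, $z_\theta=z(w_\theta)$, and
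$$\phi_\theta(x)=\frac{\theta d^2}{(\bar z_\theta-x)^2}.$$
With $z=z(w)$, define
$$h_\theta(w)=\int\frac{\phi_\theta(x)\,d\mu(x)}{z-x}=\theta d^2\,\frac{G(z)-G(\bar z_\theta)-G'(\bar z_\theta)(z-\bar z_\theta)}{(z-\bar z_\theta)^2}.$$
By (A.3),
$$I_\theta:=\int Q\phi_\theta\,d\mu=\frac1{2\pi i}\oint_{\Gamma_d}\Psi(z(w))\,h_\theta(w)\,z'(w)\,dw. \tag{B.12}$$

Let $w$ lie in the annulus between $\Gamma_{d/2}$ and $\Gamma_{3d/2}$. Write $\vartheta=\arg w$ and $\nu=1+\big||\vartheta|-\theta\big|/d$. By Lemma 2(a) and Cauchy's estimate, $G(z(w))$ has Lipschitz constant $O(1)$ on this annulus. So (B.1) and (B.2) give
$$\Big|\frac{G(z)-G(\bar z_\theta)}{z-\bar z_\theta}\Big|\le\frac C{d+|\vartheta-\theta|},\qquad|G'(\bar z_\theta)|\le\frac C\theta.$$
Therefore
$$|h_\theta(w)|\le\frac{Cd^2(\theta+|\vartheta|)}{(d+|\vartheta+\theta|)(d+|\vartheta-\theta|)^2}\le\begin{cases}C\nu^{-2},&\vartheta\ge0,\\[2pt] Cd\,\nu^{-1}(\theta+|\vartheta|)^{-1},&\vartheta<0.\end{cases} \tag{B.13}$$
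This follows directly when $|w-\bar w_\theta|\ge cd$, and by the maximum principle in the remaining disc.

The inner products of the test functions are
$$\int\phi_\theta\bar\phi_{\theta'}\,d\mu=-\theta'd^2\,\frac{h_\theta'(w_{\theta'})}{z'(w_{\theta'})}.$$
By (B.13) and Cauchy's estimate, they are $O\big(d(1+|\theta-\theta'|/d)^{-2}\big)$. For angles $\theta_j$ that are pairwise at least $d$ apart, the Gram matrix thus has norm $O(d)$. Hence
$$\|Q\|^2\ge\frac cd\sum_j|I_{\theta_j}|^2. \tag{B.14}$$

**The integrand.** Let
$$p(\vartheta)=\frac{|\vartheta|+d}{|\vartheta|+d+\Delta}.$$
Then $p\ge1/(1+k\Delta)$ and $p(\vartheta)/p(\theta)\le(\theta+|\vartheta|)/\theta$.

On the annulus, $F/r=\exp(\Delta+i\vartheta+O(d))$. If $|\vartheta|+\Delta$ exceeds a large multiple of $d$, then $|F/r-1|\asymp|\vartheta|+d+\Delta$, and we sum the geometric series $\Psi$. Otherwise we bound its $k+1$ terms separately. With (B.2) and (B.13), this gives
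$$|\Psi h_\theta z'|\le CK\,p(\theta)\,\max(1,|F/r|)^{k+1}\,\kappa_\theta(\vartheta),\qquad\kappa_\theta(\vartheta)=\frac{\mathbf 1_{\vartheta\ge0}}{\nu^2}+\frac{d^{1/3}}\nu. \tag{B.15}$$
The factor $K$ may be omitted when $|\vartheta|\ge d^{2/3}/2$. The integral of $\kappa_\theta$ over $[-\pi,\pi]$ is $O(d)$. The part with $|\vartheta-\theta|>Md$ is at most $Cd(1/M+o(1))$.

Near $w_\theta$ we need the exact asymptotics. Let $w=r_ce^{du+i\theta}$ with $u\in U_M$. Since $d=o(\theta)$, we have, up to uniform factors $1+o(1)$,
$$G(z)-G(\bar z_\theta)\sim-\frac{2i\theta}{r_c},\qquad z-\bar z_\theta\sim\frac{2ir_c^2\theta d}{\sqrt\gamma}(u+1+q),$$
$$z'(w)\sim\frac{2ir_c\theta}{\sqrt\gamma},\qquad\frac Fr-1\sim e^{\Delta+i\theta}-1.$$
Also $G'(\bar z_\theta)(z-\bar z_\theta)=O(d)$ is negligible. So in the variable $u$, the integrand of (B.12) is
$$(1+o(1))\,c_\theta\,d\,p(\theta)\,\frac{(F/r)^{k+1}-1}{(u+1+q)^2}, \tag{B.16}$$
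where $c_\theta$ does not depend on $u$ and $|c_\theta|\asymp1$.

Finally, put $E=(r_c/r)^{k+1}$.

**Case (II).** Here $1\le K\le C$ and $E\ge ce^{k\Delta}$. On $\Gamma_d$ we have $\max(1,|F/r|)^{k+1}\le CE$. Take angles spaced by $d$ in $[d^{2/3},2d^{2/3}]$, so that $q=o(1)$. By (B.5),
$$(F/r)^{k+1}=Ee^{i(k+1)\theta}\exp\big(Ku+(k+1)\delta\,\zeta(w)+o(1)\big).$$
The function $\zeta$ is bounded, and $\mathbb E|\zeta(w)|\to0$ uniformly by (B.7).

Use (B.16) for $|\operatorname{Im}u|\le M$ and (B.15) on the rest of $\Gamma_d$, and then let $M\to\infty$. The term $-1$ in (B.16) integrates to zero along the line $\operatorname{Re}u=1$. We obtain, uniformly in $\theta$,
$$\frac{I_\theta}{c_\theta\,d\,p(\theta)Ee^{i(k+1)\theta}}=\frac1{2\pi i}\int_{\operatorname{Re}u=1}\frac{e^{Ku}\,du}{(u+1)^2}+o_P(1)=Ke^{-K}+o_P(1).$$
By Markov's inequality, w.h.p. at least half of the angles satisfy $|I_\theta|\ge c\,d\,p(\theta)e^{k\Delta}$. The number of angles is of order $d^{-1/3}$. So (B.14) gives
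$$\|Q\|^2\ge c\,d^{2/3}\frac{e^{2k\Delta}}{(1+k\Delta)^2}\ge c\,n^{-2/9}e^{k\Delta}.$$
Since $k\delta$ is bounded, any $\alpha<1/36$ will do.

**Case (III).** Now $d=\delta$ and $K\to\infty$. The assumption on $r$ gives
$$E\ge e^{k\Delta-(3-\varepsilon)K}. \tag{B.17}$$
Take $\varepsilon$ small and $\varepsilon'$ much smaller than $\varepsilon^2$. Let $M$ be a large constant, to be chosen below. We apply Lemma 2 with both $\varepsilon$ and $\varepsilon'$.

*The peaks.* Let $\mathcal H=\{\theta\in[0,\pi]:\operatorname{Re}f_\theta(1)\ge3-\varepsilon\}$. Call the angles supplied by Lemma 2(d) for $\varepsilon'$ *tall*. There are at least $n^{\varepsilon'/20}$ of them. Extend them to a maximal $\delta$-separated subset $\{\theta_j\}$ of $\mathcal H$, and write $f_j=f_{\theta_j}$.

By Lemma 2(c) and (A.4), for small $\varepsilon$,
$$\operatorname{Re}f_{\theta_j+\delta t}(1)=\operatorname{Re}f_j(1+it)<3-\varepsilon\qquad\text{for }\tfrac14\le|t|\le M.$$
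So the $\theta_j$ are $M\delta$-separated, and the arcs $|\theta-\theta_j|\le\delta/4$ cover $\mathcal H$.

By Rouché's theorem, $f_j$ has a critical point $u_j=1+O(\sqrt\varepsilon)$. Put $v_j=\operatorname{Re}f_j(u_j)$. We have $\operatorname{Re}f_*''(1+it)>0.9$ for $|t|\le\frac14$, and $f_j''$ is close to $f_*''$. Hence
$$\operatorname{Re}f_j(u_j+it)\le v_j-t^2/4\qquad\text{for }|t|\le\tfrac14. \tag{B.18}$$
For a tall angle, $v_j\ge3-C\sqrt{\varepsilon'}\ge3-\varepsilon/2$.

*The contour.* In the local coordinate at each $\theta_j$, replace the segment from $1-i/4$ to $1+i/4$ by the polygonal path
$$1-i/4\ \to\ u_j-i/4\ \to\ u_j+i/4\ \to\ 1+i/4.$$
Call its middle piece *segment $j$*. Make the mirror change in the lower half-plane. For small $\varepsilon$, we have $|F|\le r_ce^{(3-\varepsilon)\delta}$ on the new contour outside the segments and their mirror images.

Put
$$b_j=K^{-1/2}e^{Kv_j},\qquad B=Ke^{(3-\varepsilon)K},\qquad T_j=\frac{|I_{\theta_j}|}{\delta\,p(\theta_j)E}.$$
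After division by $\delta p(\theta_j)E$, the contributions to $I_{\theta_j}$ are as follows. In each, (B.17) is used to absorb the constant $1$ in (B.15) or (B.16).

* The contour outside the segments and their mirror images contributes at most $CB$, by (B.15).
* Segment $i$, or its mirror image, contributes at most $C\kappa_{\theta_j}(\pm\theta_i)(b_i+B)$. This follows from (B.18) and from (B.15) without the factor $K$.
* Segment $j$ contributes at least $c_1b_j-CB$ in modulus, by (B.16) and Laplace's method. The method applies uniformly in $j$, since the $f_j$ are uniformly bounded on $U_2$ and $f_j''(u_j)=1+O(\sqrt\varepsilon)$. The factor $1+o(1)$ in (B.16) causes an error $o(b_j+B)$, by (B.18).

None of these constants depends on $M$. Therefore
$$T_j\ge c_1b_j-\sum_iN_{ji}b_i-C_1B,\qquad N_{ji}=C\Big(\frac{\mathbf 1_{i\ne j}}{\nu_{ij}^2}+\frac{\delta^{1/3}}{\nu_{ij}}\Big),$$
where $\nu_{ij}=1+|\theta_i-\theta_j|/\delta$. The matrix $N$ is symmetric, with row sums at most $C/M^2+o(1)$. Choose $M$ so that these sums, and hence the norm of $N$, are eventually at most $c_1/4$.

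*Summing over the peaks.* Let $\mathcal J=\{j:b_j\ge4C_1B/c_1\}$. Since $K\to\infty$, this set contains all tall angles for large $n$. If $j\in\mathcal J$ and $i\notin\mathcal J$, then $b_i\le b_j$. So for $j\in\mathcal J$,
$$T_j\ge\frac{c_1}2b_j-\sum_{i\in\mathcal J}N_{ji}b_i.$$
Taking $\ell^2$ norms over $\mathcal J$ and keeping only the tall angles,
$$\sum_{j\in\mathcal J}T_j^2\ge\frac{c_1^2}{16}\sum_{j\in\mathcal J}b_j^2\ge c\,n^{\varepsilon'/20}K^{-1}e^{(6-\varepsilon)K}.$$
Combining this with (B.14), (B.17) and $p\ge1/(1+k\Delta)$ gives
$$\|Q\|^2\ge c\,\delta\,n^{\varepsilon'/20}\,K^{-1}e^{k\Delta+\varepsilon K}.$$
Since $\delta\ge n^{-1/3}$ for large $n$, the claim holds in this case with $\alpha=\varepsilon'/100$. This value also serves in cases (I) and (II). ∎
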